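# ATTAINED EXTREMA AND SYMMETRIC DUALITY

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Whinston [14], following Dantzig, Eisenberg and Cottle [3], studies the pair of programs

$$
\begin{array}{lcl}
\qquad\text{I}&&\qquad\text{II}\\
\text{Max. } K-x\cdot\dfrac{\partial K}{\partial x}&\qquad&\text{Min. } K-y\cdot\dfrac{\partial K}{\partial y}\\[2mm]
\text{s. t. } \dfrac{\partial K}{\partial x}\ge0,\ x\ge0,\ y\ge0&&\text{s. t. } \dfrac{\partial K}{\partial y}\le0,\ x\ge0,\ y\ge0 .
\end{array}\tag{1.1}
$$

We call $K(x,y)$ a *kernel* if it is twice continuously differentiable near $R^n_+\times R^m_+$, and is convex in $x$ and concave in $y$ on that product. The purpose of [14] is to remove the strictness assumptions of [3].

For a game $K$ on $X\times Y$ put

$$p(x)=\sup_{y\in Y}K(x,y),\qquad d(y)=\inf_{x\in X}K(x,y),$$

and let $S(y)$ be the set of minimizers of $K(\cdot,y)$. Unless other sets are named, $X$ and $Y$ are the orthants. We say that **Max Min $K$ exists** if every $S(y)$ is nonempty and $d$ attains its maximum. The existence of Min Max $K$ is defined in the same way. Lemma 2.1 and Theorem 2.2 of [14] contain the following assertions.¹

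**(W1)** If Max Min $K$ exists, then $K$ has a saddle point.

**(W2)** If the constraint sets of I and II have nonempty interiors and one program has a solution, then both have solutions and their values are equal.

We determine how far these assertions can be carried.

* There is a $C^\infty$ kernel on $R^2_+\times R^2_+$ for which Max Min and Min Max both exist and are different. Both programs have solutions, and both constraint sets have nonempty interiors (Theorem 2.1). If either player has only one variable, Max Min and Min Max cannot both exist and differ (Theorem 2.2).
* For convex-concave functions analytic in $x$, with $X$ a polyhedron, attainment can replace compactness. If every $S(y)$ is nonempty, then $\min p=\sup d$ (Lemma 2.2 and Theorem 2.3).
* For $n,m\ge2$, each of (W1) and (W2) holds throughout a Denjoy–Carleman class exactly when the class is quasi-analytic (Theorem 2.4).
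* When $X$ is a closed convex cone, (W1) holds for all convex-concave games analytic in $x$ exactly when $X$ is polyhedral (Theorem 4.1).

Convex-concave games without a value are well known. The familiar example is $t/(s+t)$ on $s,t\ge1$, whose inner extrema are not attained. Stoer [11] and Mangasarian and Ponstein [6] obtain a saddle point from a max-min solution under additional local compactness conditions. Later work uses conditions on directions of recession [1], [2], [8, §37]. Rockafellar [9] proves that there is no gap for feasible programs with faithfully convex data, which include functions convex and analytic on the whole space; see also Tseng [13]. Our functions need only be convex on $X$, and then analyticity alone does not exclude a gap (Section 3). The idea of deriving a minimax equality from attainment occurs in Simons [10], for bounded convex sets on which every continuous linear functional attains its supremum. We have not found Theorem 2.1 or Theorem 2.3 in this literature.

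We shall need some standard material. Let $1=M_0\le M_1\le\cdots$ be a logarithmically convex sequence. Its *Denjoy–Carleman class* $\mathcal C$ consists of the smooth functions on open sets which satisfy, on each compact subset and for some constant $c$,

$$|\partial^\alpha f|\le c^{|\alpha|+1}\,|\alpha|!\,M_{|\alpha|}\qquad\text{for all }\alpha .$$

The choice $M_k=1$ gives the analytic functions.

**Theorem 1.1** (see [12]). *The class $\mathcal C$ contains the analytic functions and is closed under sums, products and composition. If $\sum M_k/((k+1)M_{k+1})$ diverges, a function of the class on an interval which vanishes on a subinterval vanishes identically. If the series converges, the class contains a nonzero function on $R$ with compact support.*

In the divergent case $\mathcal C$ is called *quasi-analytic*.

**Theorem 1.2** ([4, Chapter VI, §2]). *If $K$ is a kernel and, for some $y_0\ge0$, $K(x,y_0)\to+\infty$ as $|x|\to\infty$ in $R^n_+$, then $\min p=\sup d$.*

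The idea of the proofs is as follows. A gap requires a direction in which a player can move indefinitely without loss. Starting from a best reply, the payoff is constant in that direction. A smooth payoff may become constant only very far out, and our example uses this to give each player a best reply which outruns the opponent. A quasi-analytic payoff must also be constant on the backward extension of the ray. Best replies can then be drawn back to a fixed cross-section of $X$, on which a fixed point argument applies.

The programs are tied to the game by the argument of [14, Theorem 1.2], credited there to Scarf.

**Lemma 1.1.** *At a feasible point $(x,y)$ of I the objective is at most $d(y)$. If $x\in S(y)$, then $(x,y)$ is feasible and the objective equals $d(y)$. The corresponding statements, with the inequality reversed, hold for II and $p$. In particular a saddle point solves both programs, with equal values.*

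**Proof.** At a feasible point, convexity gives for every $z\ge0$

$$K(z,y)\ge K(x,y)+(z-x)\cdot\frac{\partial K}{\partial x}\ge K(x,y)-x\cdot\frac{\partial K}{\partial x}.$$

At a minimizer on the orthant, $\partial K/\partial x\ge0$ and $x\cdot\partial K/\partial x=0$. Program II is treated alike. The last statement follows because $d(y)\le p(x)$ always, with equality at a saddle point. q. e. d.

---

¹ The lemma in [14] claims that the max-min pair is itself a saddle point. This already fails for $K=xy$ at $(1,0)$. We therefore give its hypothesis the strongest reading and ask only for some saddle point.

## 2. LIMITS OF THE SYMMETRIC DUALITY THEOREMS

Let $\mathcal C$ be a class which is not quasi-analytic. By squaring, rescaling and symmetrizing the function supplied by Theorem 1.1, we obtain $\beta\ge0$ in $\mathcal C$, supported in $[\frac12,\frac32]$, with $\int\beta(r)\,dr=\int r\beta(r)\,dr=1$. Define

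$$\varphi(z)=\int\max(z-r,0)\,\beta(r)\,dr,\qquad A(u)=\varphi(u-2)^2 .$$

Since $\varphi''=\beta$, both functions belong to $\mathcal C$. The function $A$ is convex and nonnegative, it vanishes for $u\le\frac52$, and $A'(u)\to\infty$ as $u\to\infty$.

For $E>0$ we use the customary regularized maximum

$$\Phi(\sigma,E)=\int\max(\sigma,rE)\,\beta(r)\,dr=E+E\varphi(\sigma/E).\tag{2.1}$$

It is convex, and its partial derivatives $\Phi_\sigma,\Phi_E$ lie in $[0,1]$. It equals $E$ when $\sigma\le E/2$, and equals $\sigma$ when $\sigma\ge3E/2$. Put

$$b=\max_z z\beta(z),\qquad \delta=\frac1{2+80b}.$$

Write $s=1+x_1$, $u=x_2$, $t=1+y_1$, $w=y_2$. We work on the open set $s,t>0$. Let

$$\overline K=\tfrac12+u(u+w-2),\qquad \underline K=-\tfrac12-w(u+w-2),\qquad a=u+w-1,\tag{2.2}$$

so that $\overline K-\underline K=a^2$. Define

$$K_0=\underline K+\frac{a^2t}{s+t}+A(u)-A(w)+\frac{wu^4}{s}-\frac{uw^4}{t}.\tag{2.3}$$

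For $w\ge0$, each term is convex in $(s,u)$. The first two terms sum to $(t\overline K+s\underline K)/(s+t)$, and hence $K_0(y,x)=-K_0(x,y)$.

Next put

$$q=\frac{u^4}{s},\qquad \sigma=\delta(w-2)q,\qquad E=\frac{a^2s}{s+t}+\frac{uw^4}{t},\qquad B=\overline K+A(u)-A(w)+wq .$$

Then $K_0=B-E$. Let $G=E\varphi(\sigma/E)$ where $u>0$ and $w>2$, and let $G=0$ elsewhere. Our example is

$$K(x,y)=K_0(x,y)-G(x,y)+G(y,x).\tag{2.4}$$

**Lemma 2.1.** *The function (2.4) is a kernel of class $\mathcal C$, and $K(y,x)=-K(x,y)$.*

**Proof.** Skew symmetry is clear. Let

$$Z=\{u\ge0,\ w\ge2,\ \sigma\ge E/2\}.$$

This set is closed in $\{s,t>0\}$. When $u\ge0$ and $w\ge2$ we have $a\ge1$, so $E>0$, while $\sigma=0$ if $u=0$ or $w=2$. Thus $Z$ lies in the open set $\{u>0,\ w>2\}$, on which $G$ is of class $\mathcal C$. Since $G$ vanishes off $Z$, it is of class $\mathcal C$ everywhere, and so is $K$.

On $Z$ we have $\delta wu^4/s>\sigma\ge E/2>uw^4/(2t)$, and therefore

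$$wu^4/s>uw^4/t .$$

Consequently $Z$ is disjoint from its image $Z^*$ under the interchange of $x$ and $y$. Off $Z\cup Z^*$, $K$ agrees locally with $K_0$. Near a point of $Z$,

$$K=B-\Phi(\sigma,E).\tag{2.5}$$

By skew symmetry, it suffices to check the signs of the two partial Hessians of (2.5) on $Z$.

As functions of $(t,w)$, $B$ is concave, $\sigma$ is affine and $E$ is convex. Since $\Phi$ is convex and nondecreasing in $E$, (2.5) is concave in $(t,w)$.

Now fix $(t,w)$. Let $D$ and $D^2$ denote the first and second derivatives at $\lambda=0$ along the line $(s+\lambda sh,\ u+\lambda uk)$. Then

$$\frac{D\sigma}{\sigma}=4k-h,\qquad \frac{D^2\sigma}{\sigma}=\frac{D^2q}{q}=12k^2-8hk+2h^2\ge\frac{h^2+k^2}{2}.\tag{2.6}$$

Also

$$DE=\frac{a^2s}{s+t}\left(\frac{2uk}{a}+\frac{th}{s+t}\right)+\frac{uw^4}{t}\,k .$$

Since $0<u<a$, this gives $|DE|\le(2|k|+|h|)E$. Hence

$$\left(\frac{D\sigma}{\sigma}-\frac{DE}{E}\right)^2\le(6|k|+2|h|)^2\le40(h^2+k^2)\le80\,\frac{D^2\sigma}{\sigma}.$$

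With $z=\sigma/E$, differentiation of (2.1) yields

$$
\begin{aligned}
D^2\Phi(\sigma,E)&=\Phi_\sigma D^2\sigma+\Phi_E D^2E+z\beta(z)\,\sigma\left(\frac{D\sigma}{\sigma}-\frac{DE}{E}\right)^2\\
&\le\Phi_E D^2E+(1+80b)\,D^2\sigma .
\end{aligned}
$$

Both $\overline K$ and $\overline K-E=\underline K+a^2t/(s+t)-uw^4/t$ are convex in $(s,u)$. Therefore

$$D^2\overline K-\Phi_E D^2E=(1-\Phi_E)D^2\overline K+\Phi_E D^2(\overline K-E)\ge0 .$$

Using also the convexity of $A$, we conclude that

$$D^2K\ge\big[w-(1+80b)\,\delta\,(w-2)\big]D^2q\ge0 .$$

q. e. d.

**Theorem 2.1.** *Let $n,m\ge2$. Every Denjoy–Carleman class which is not quasi-analytic contains a kernel with the following properties.*

*(a) Max Min $K$ and Min Max $K$ exist, and equal $-\frac12$ and $\frac12$ respectively.*

*(b) The constraint sets of I and II have nonempty interiors.*

*(c) Programs I and II have solutions, with values $-\frac12$ and $\frac12$ respectively.*

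**Proof.** Adjoining variables on which $K$ does not depend preserves all three properties. We therefore take $n=m=2$ and use (2.4). Fix $s\ge1$ and $u\ge0$.

If $u=0$, both $G$ terms vanish, and

$$K=\tfrac12-A(w)-\frac{(w-1)^2s}{s+t}.$$

The maximum over $y$ is $\frac12$, attained at $w=1$.

If $u>0$, consider $H(w)=B-\sigma$, which does not involve $t$. It is concave, and

$$H'(w)=u+(1-\delta)q-A'(w)$$

is positive at $w=2$ and tends to $-\infty$. So $H$ has a maximizer $w^0>2$. At $w=w^0$, the number $\sigma$ is positive and independent of $t$, whereas $E\to0$ as $t\to\infty$. Choose $t^0>1$ with $\sigma>3E/2$. By (2.5), $K=H(w)$ near $(t^0,w^0)$. Thus $\partial K/\partial y=0$ there, and concavity shows that this point maximizes $K(x,\cdot)$. Moreover

$$p(x)=H(w^0)\ge H(2)=\tfrac12+u^2+A(u)+2q>\tfrac12 .$$

Hence Min Max $K$ exists and equals $\frac12$. By Lemma 1.1, program II has a solution with that value.

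Finally take $s=2$ and $u=1$. Choose $w>2$ with $H'(w)<0$, and then $t>1$ with $\sigma>3E/2$. Throughout a neighborhood of this point in $R^4$ we have $K=B-\sigma$, $\partial K/\partial t=0$ and $\partial K/\partial w<0$. The constraint set of II therefore has nonempty interior.

The statements about Max Min and program I follow by skew symmetry. q. e. d.

The dimensions in (a) cannot be lowered.

**Theorem 2.2.** *Let $K$ be a kernel with $n=1$ or $m=1$. If Max Min $K$ and Min Max $K$ both exist, they are equal.*

**Proof.** After interchanging the players if necessary, let $n=1$.

Suppose $p$ has more than one minimizer. Choose $x^0$ interior to the interval of minimizers, and let $y^0$ maximize $K(x^0,\cdot)$. Near $x^0$ we have $K(x,y^0)\le p(x)=K(x^0,y^0)$. A convex function with an interior local maximum is constant near that point. So $x^0$ minimizes $K(\cdot,y^0)$, and $d(y^0)=\min p$.

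Suppose instead that the minimizer $x^0$ is unique. Take $x^1>x^0$ and a maximizer $y^1$ of $K(x^1,\cdot)$. Then $K(x^1,y^1)>p(x^0)\ge K(x^0,y^1)$. By convexity $K(x,y^1)\to\infty$ as $x\to\infty$, and Theorem 1.2 applies. q. e. d.

We turn to the positive results. Call $S\subset X$ *flat in $X$* if $S=X\cap\operatorname{aff}S$, where $\operatorname{aff}$ denotes the affine hull.

**Lemma 2.2.** *Let $f$ be convex on a closed convex set $X$, and of a quasi-analytic class on an open set containing $X$. If its set $S$ of minimizers on $X$ is nonempty, then $S$ is flat in $X$.*

**Proof.** Let $x^0$ be in the relative interior of $S$, and let $x\in X\cap\operatorname{aff}S$. The function $f(x^0+\lambda(x-x^0))$ belongs to the class on an open interval containing $[0,1]$. It is constant near $0$, hence constant, so $x\in S$. q. e. d.

Let now

$$X=Q+P,\qquad Q\text{ nonempty, compact and convex},\qquad P\text{ a polyhedral cone}.\tag{2.7}$$

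Every nonempty polyhedron has this form. The recession cone of $X$ is $P$.

**Lemma 2.3.** *Let $X$ have the form (2.7). Let $L$ be a subspace spanned by $P\cap L$, and let $\pi$ be the orthogonal projection onto $L^\perp$. There are a continuous map $j:\pi X\to X$ and a constant $c$ such that*

$$\pi j(z)=z,\qquad |j(z)|\le c(1+|z|).\tag{2.8}$$

**Proof.** Choose finitely many generators $e_i$ of $P$. Every vector of $\pi P$ is a nonnegative combination of linearly independent vectors among the $\pi e_i$. There are finitely many such independent families, so the coefficients are bounded by a constant times the norm of the vector. Since $Q$ is bounded, each $z\in\pi X$ therefore has a preimage $x\in X$ with $|x|\le c_1(1+|z|)$.

The cone $P\cap L$ has interior in $L$. Choose $v$ in it so that $v+l\in P$ whenever $l\in L$ and $|l|\le c_1$. Put

$$j(z)=z+(1+|z|)v .$$

For the preimage $x$ just found, $x-z$ belongs to $L$ and has norm at most $c_1(1+|z|)$. Thus $j(z)-x\in P$, and $j(z)\in X$. Continuity and (2.8) are evident. q. e. d.

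**Theorem 2.3.** *Let $X$ have the form (2.7), and let $Y$ be a nonempty convex subset of a real vector space. Let $K:X\times Y\to R$ be continuous and convex in $x$, and concave in $y$. If every $S(y)$ is nonempty and flat in $X$, then*

$$\min_{x\in X}\ \sup_{y\in Y}K(x,y)=\sup_{y\in Y}\ \min_{x\in X}K(x,y),\tag{2.9}$$

*the value $+\infty$ being allowed. If in addition $d$ attains its maximum, $K$ has a saddle point.*

**Proof.** Put $\alpha=\sup d$. Since $p\ge\alpha$, we may assume $\alpha<\infty$, and must find $x$ with $p(x)\le\alpha$.

We shall use one consequence of concavity several times. If $y=\sum_{i=0}^r\mu_iy_i$ is a convex combination and $\rho=\min_i d(y_i)$, then

$$\mu_i\,[K(x,y_i)-\rho]\le K(x,y)-\rho\qquad(x\in X,\ 0\le i\le r).\tag{2.10}$$

*The common directions.* Let $V(y)$ be the recession cone of $S(y)$. It is also the recession cone of every nonempty level set $\{x\in X:K(x,y)\le\gamma\}$ [8, Theorem 8.7]. By flatness, $V(y)$ is the intersection of $P$ with the subspace parallel to $\operatorname{aff}S(y)$. In particular $V(y)=P\cap\operatorname{span}V(y)$.

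Choose $y_0$ for which $V(y_0)$ has least dimension. Let $L=\operatorname{span}V(y_0)$, and take $\pi$ and $j$ from Lemma 2.3.

Suppose $y$ is a convex combination in which $y_0$ has positive weight. By (2.10), each level set of $K(\cdot,y)$ lies in a level set of $K(\cdot,y_0)$. Thus $V(y)\subset V(y_0)$, and minimality gives $\operatorname{span}V(y)=L$. Flatness now implies $(S(y)+L)\cap X=S(y)$. Consequently

$$j(\pi S(y))\subset S(y).\tag{2.11}$$

*A cross-section with compact level sets.* Put

$$T_\gamma=\{x\in X:\ x=j(\pi x),\ K(x,y_0)\le\gamma\}.$$

This set is closed. If it were unbounded, it would contain a sequence with $|x_k|\to\infty$ and $x_k/|x_k|\to e$. Then $e\in V(y_0)\subset L$, so $|\pi x_k|/|x_k|\to0$. This contradicts the bound $|x_k|\le c(1+|\pi x_k|)$ from (2.8). Hence $T_\gamma$ is compact.

*A fixed point.* Fix $y_1,\dots,y_r\in Y$ and $0<\varepsilon<1/(r+1)$. Let $\Delta_\varepsilon$ be the set of probability vectors $(\mu_0,\dots,\mu_r)$ with every $\mu_i\ge\varepsilon$, and write $y(\mu)=\sum\mu_iy_i$. The function $K(x,y(\mu))$ is continuous in $x$ and concave in $\mu$ on the open simplex. It is therefore jointly continuous on $X\times\Delta_\varepsilon$ [8, Theorem 10.7].

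Set $\gamma=\rho+(\alpha-\rho)/\varepsilon$. By (2.10) and (2.11),

$$\pi S(y(\mu))\subset\pi T_\gamma\qquad(\mu\in\Delta_\varepsilon).$$

Let $N$ be the convex hull of $\pi T_\gamma$, a compact convex subset of $\pi X$. To each $(z,\mu)\in N\times\Delta_\varepsilon$ assign the set

$$\pi S(y(\mu))\ \times\ \{\nu\in\Delta_\varepsilon:\ \nu\text{ maximizes }K(j(z),y(\nu))\text{ on }\Delta_\varepsilon\}.$$

Both factors are nonempty and convex. By (2.11), the first factor consists of those $z'\in N$ for which

$$K(j(z'),y(\mu))\le K(x,y(\mu))\quad\text{for all }x\in X .$$

The correspondence thus has a closed graph, and Kakutani's theorem [5] gives a fixed point $(z,\mu)$. For $x_\varepsilon=j(z)$ we obtain

$$K(x_\varepsilon,y(\nu))\le K(x_\varepsilon,y(\mu))=d(y(\mu))\le\alpha\qquad(\nu\in\Delta_\varepsilon).$$

Take $\nu_i=1-r\varepsilon$, with the other weights equal to $\varepsilon$. Then (2.10) gives

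$$K(x_\varepsilon,y_i)\le\rho+\frac{\alpha-\rho}{1-r\varepsilon}\qquad(0\le i\le r).\tag{2.12}$$

*Passage to the limit.* The case $i=0$ of (2.12) keeps the points $x_\varepsilon$ in a single compact set $T_{\gamma'}$ as $\varepsilon\to0$. Any limit point $x$ belongs to $T_\alpha$ and satisfies $K(x,y_i)\le\alpha$ for all $i$.

The closed sets $\{x\in T_\alpha:K(x,y)\le\alpha\}$, $y\in Y$, therefore have the finite intersection property. By compactness they have a common point $x^*$, which proves (2.9). If also $d(y^*)=\alpha$, then $K(x^*,y)\le\alpha\le K(x,y^*)$ for all $x$ and $y$, so $(x^*,y^*)$ is a saddle point. q. e. d.

The functions in this theorem need not be affine along their directions of recession. For instance, it applies on $R^2_+\times R_+$ to

$$K=\frac{(x_1-y)^2}{1+x_2}-y^2,$$

which is strictly convex and decreasing in $x_2$ except on $S(y)=\{x_1=y\}$.

**Theorem 2.4.** *Fix $n,m\ge2$ and a Denjoy–Carleman class $\mathcal C$. The following are equivalent.*

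*(a) $\mathcal C$ is quasi-analytic.*

*(b) (W1) holds for every kernel in $\mathcal C$.*

*(c) (W2) holds for every kernel in $\mathcal C$.*

*(d) For every kernel in $\mathcal C$, Max Min and Min Max are equal whenever both exist.*

*The implications from (a) hold for all $n$ and $m$.*

**Proof.** If (a) fails, Theorem 2.1 contradicts each of (b), (c) and (d). If (a) holds, Lemma 2.2 and Theorem 2.3 give (b), and (b) gives (d). It remains to derive (c) from (a).

Suppose $\partial K/\partial x_i$ vanishes on a ball in the open orthant of $R^{n+m}$. Let $e_i$ be the $i$-th unit vector. For small $h>0$, the function $K(x+he_i,y)-K(x,y)$ belongs to $\mathcal C$ and vanishes on a smaller ball. Restricting it to lines shows that it vanishes on the open orthant. Thus $K$ does not depend on $x_i$ on $R^n_+\times R^m_+$. Delete all such variables $x_i$, and likewise all such $y_i$.

Each remaining partial derivative has a nowhere dense zero set. The interior of the constraint set of I therefore contains a point $(\hat x,\hat y)$ at which every $\partial K/\partial x_i$ is positive. By convexity, $K(x,\hat y)\to\infty$ as $|x|\to\infty$, and Theorem 1.2 gives $\min p=\sup d$. (This equality is trivial if no $x$ variable remains.) The same argument for II gives $\max d=\inf p$. Hence there is a saddle point, and Lemma 1.1 gives (c). q. e. d.

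## 3. APPLICATION TO PROGRAMMING PROBLEMS

### 3.1 Convex Programming

Consider

$$\text{Min. } f(x)\qquad\text{s. t. } g_i(x)\le0\ \ (i=1,\dots,m),\quad x\ge0 .\tag{3.1}$$

For $K=f(x)+y\cdot g(x)$, program I is the dual of Wolfe [15].

**Theorem 3.1.** *Let $f$ and the $g_i$ be convex on $R^n_+$ and belong to one quasi-analytic class near it. Suppose that $f+y\cdot g$ attains its minimum on $R^n_+$ for every $y\ge0$. If (3.1) is feasible, it has a solution, and its value is the supremum of program I. If (3.1) is infeasible, program I is unbounded.*

**Proof.** Here $p(x)=f(x)$ at feasible points, and $p(x)=+\infty$ elsewhere. By Lemma 1.1 the supremum of I is $\sup d$. Apply Lemma 2.2 and Theorem 2.3. q. e. d.

No constraint qualification is needed. Attainment, however, cannot be omitted, as a variant of the standard examples of a duality gap shows. For

$$f=(x_1-1)^2,\qquad g=\frac{x_1^2}{1+x_2},$$

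the value of (3.1) is $1$, while $d(y)=0$ for all $y\ge0$.

### 3.2 Infinite Inner Extrema

Footnote 3 of [14] assumes that an extremum is achieved whenever its value exists. This weaker condition cannot replace the hypothesis of Theorem 2.3, even for a rational kernel. Take

$$K=(x_1-1)^2+x_1y_1-\frac{x_2y_1^2}{1+y_2}.$$

If $x_1=0$, then $p(x)=1$, attained at $y_1=0$. If $x_1>0$, then $p(x)=+\infty$, as we see by taking $y_2=y_1^2\to\infty$.

If $y_1=0$, then $d(y)=0$, attained at $x_1=1$. If $y_1>0$, then $d(y)=-\infty$.

Thus every finite inner extremum is attained. By Lemma 1.1, programs I and II have solutions, with the different values $0$ and $1$.

## 4. CONSTRAINED GAMES

Section 4 of [14] allows nonlinear constraints on the strategies. Theorem 2.3 allows any convex set for the maximizing player, but requires the form (2.7) for the minimizing player. Among cones this restriction is exact. We use the theorem of Mirkil [7] that a closed convex cone in $R^n$ is polyhedral if all its two-dimensional projections are closed.

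**Theorem 4.1.** *For a closed convex cone $X\subset R^n$ the following are equivalent.*

*(a) $X$ is polyhedral.*

*(b) (W1) holds for every nonempty convex $Y$ and every convex-concave $K$ on $X\times Y$ such that each $K(\cdot,y)$ is analytic near $X$.*

*(c) (W1) holds for every polynomial of degree at most three which is convex-concave on $X\times[0,1]$.*

**Proof.** Lemma 2.2 and Theorem 2.3 show that (a) implies (b), and (b) includes (c).

Suppose $X$ is not polyhedral. There is a linear map $\Lambda:R^n\to R^2$ for which $\Lambda X$ is not closed. This cone has interior, since a convex cone in a line which contains the origin is closed. Choose $z_0\in\overline{\Lambda X}\setminus\Lambda X$ and an interior point $z_1$ of $\Lambda X$.

Using a supporting line at $z_0$, choose affine coordinates $(\xi,\eta)$ in which $z_0=(0,0)$, $z_1=(1,0)$, and $\xi\ge0$ on $\Lambda X$. Then $\Lambda X$ contains $(\xi,0)$ for $0<\xi\le1$, but does not contain $(0,0)$. Regard $\xi$ and $\eta$ as affine functions of $x$, and put

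$$K=\eta^2+y\xi^2-2y^2\xi=\eta^2+y(\xi-y)^2-y^3 .$$

This polynomial is convex-concave on $X\times[0,1]$. Its minimum in $x$ is $-y^3$, attained at $(\xi,\eta)=(y,0)$ if $y>0$ and at $(1,0)$ if $y=0$. So Max Min $K$ exists and equals $0$.

A saddle point would give an $x$ with $K(x,y)\le0$ for all $y\in[0,1]$. Taking $y=0$ forces $\eta=0$. Dividing by $y$ and letting $y\to0$ then forces $\xi=0$, which is impossible. q. e. d.

A single convex quadratic constraint can destroy even the equality of the values.

**Theorem 4.2.** *Let*

$$X=\{(r,s,u):\ r\ge0,\ s\ge1,\ s\ge r^2,\ 0\le u\le2\},\qquad Y=\{(t,w):\ t\ge1,\ 0\le w\le2\}.$$

*There is a rational function, without poles and convex-concave on $X\times Y$, for which Max Min exists and equals $-\frac12$, while $\min p=\frac12$.*

**Proof.** With the notation (2.2), define

$$
\begin{aligned}
K&=\underline K+\frac{(at-wr)^2}{t(s+t)}-\frac{w^2}{t}\\
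&=\overline K-\frac{(as+wr)^2}{s(s+t)}-\Big(1-\frac{r^2}{s}\Big)\frac{w^2}{t}.
\end{aligned}\tag{4.1}
$$

The two expressions agree because

$$\frac{(at-wr)^2}{t(s+t)}+\frac{(as+wr)^2}{s(s+t)}=a^2+\frac{w^2r^2}{st}.$$

The first expression is convex in $(r,s,u)$. The second is concave in $(t,w)$, since $s\ge r^2$.

The first expression gives $K\ge-\frac12-w^2-w^2/t$. For $w>0$, equality holds at $u=2$, $r=(1+w)t/w$, $s=r^2$. For $w=0$, it holds at $u=1$. Hence Max Min $K$ exists and equals $-\frac12$.

Taking $w=2$ and $t\to\infty$ in the second expression gives $p\ge\frac12+u^2$. For $u=0$, the same expression gives $K\le\frac12$. Thus $\min p=\frac12$. q. e. d.

We have not characterized the closed convex sets, other than cones, on which (W1) holds for all analytic games.

## 5. FURTHER EXTENSIONS

The proof of Theorem 2.3 uses no derivatives. If its hypothesis is imposed on both players, the outer extrema need not be assumed to exist.

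**Theorem 5.1.** *Let $X$ and $Y$ both have the form (2.7), and let $K$ be continuous and convex-concave on $X\times Y$. Suppose that against every strategy of either player, the set of best replies is nonempty and flat in the replying player's strategy set. Then $K$ has a saddle point.*

*In particular, a convex-concave game on a product of polyhedra, with payoff analytic near that product, has a saddle point whenever every strategy has a best reply.*

**Proof.** Theorem 2.3 gives $x^*$ with $p(x^*)=\sup d$. Applied to $-K$ with the players interchanged, it gives $y^*$ with $d(y^*)=\inf p$. Hence $p(x^*)\le d(y^*)$, and $(x^*,y^*)$ is a saddle point. The last statement follows from Lemma 2.2. q. e. d.

Without flatness this theorem fails for smooth kernels even when $n=m=1$. Fix $u=w=3$ in (2.4). For each $s$, the resulting concave function of $t$ is eventually constant, with value

$$B-\sigma=\frac{25}{2}+\frac{81(3-\delta)}{s}.$$

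This value is therefore its maximum. By skew symmetry every strategy of either player has a best reply, and yet $\inf p=\frac{25}{2}$ and $\sup d=-\frac{25}{2}$. The example also shows that attainment of the inner extrema alone does not suffice in Theorem 2.2.
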